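\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DontPrintSemicolon
\SetArgSty{textrm}
\SetKwFor{ParFor}{parallel for}{do}{}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\whp}{\emph{whp}}

\title{Simpler Parallel In-Place Merging and Shuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel algorithms often avoid write conflicts by writing into a second array. Hutton and Melrod showed that merging and shuffling can be done efficiently without one. We give simpler, self-contained proofs of both of their theorems. Two adjacent sorted arrays of total size $n$ are merged with $O(n)$ work and $O(\log^2 n)$ span with high probability, using $O(\log n)$ words of sequential stack space. An array of $n$ elements is shuffled uniformly, in place, with $O(n)$ expected work and polylogarithmic span with high probability. Like the original, the shuffle uses an atomic maximum and assumes that $\lceil\log n\rceil$ bits of each element may be overwritten temporarily. Both proofs allow equal elements. Their common principle is to store working data only in a part of the input that is not being processed.
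\end{abstract}

\section{Introduction}

The memory that a parallel algorithm needs beyond its input limits the size of the problems it can solve. Gu, Obeya and Shun~\cite{GOS} proposed two models of parallel in-place (PIP) computation. The \emph{strong} model allows only $O(\log n)$ words of stack, measured in a one-thread execution. The \emph{relaxed} model also allows $O(n^{1-\epsilon})$ words of heap. In the relaxed model they merged and shuffled with linear work and $O(n^{\epsilon}\operatorname{polylog} n)$ span. Hutton and Melrod~\cite[Theorems 4.1 and 5.1]{HM} then achieved linear work and polylogarithmic span for both problems in the strong model. Theirs are the only proofs of these results that we know of.

A related line of work uses a PRAM with constant private memory per processor. It includes algorithms for merging~\cite{GL,KLP} and a recent algorithm of Goodrich and Sridhar for shuffling~\cite{GS}. There the processors keep their private data between synchronous steps, and a run in polylogarithmic time has nearly linear extra space in total. These results therefore do not carry over directly to the strong PIP model.

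The purpose of this paper is to simplify the proofs in~\cite{HM}. Those proofs encode working data in the very elements that are being moved, and must protect it as they move. We encode data only in an idle part of the array. Each problem then has a short solution.

\paragraph{Merging.} We keep the outline of~\cite{HM}, which goes back to Kronrod~\cite{Kronrod}: order short blocks by one element each, then remove the remaining inversions. Every block carries a copy of its destination's coin flips, so a count of swaps replaces the Chernoff analysis of the first phase. In the second phase, a fixed network with a short 0--1 proof replaces the inversion pointers and their case analysis. The same network handles incomplete blocks. No two-stage swaps and no separate construction for duplicates are needed.

\paragraph{Shuffling.} We shuffle each half of the array using the other as memory, do one rotation, and shuffle the two resulting parts in the same way. No swap ever touches the buffer. This removes the adjustable buffers of~\cite{HM}, along with the four lemmas on random permutations and the induction that justify them. Uniformity follows from $\sum_j\binom nj=2^n$.

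\paragraph{Contributions.} Theorems~\ref{merge} and~\ref{shuffle} are the two theorems of~\cite{HM}; our contribution is their proofs. The ingredients are largely classical and are credited where they appear. We use no lemma of~\cite{HM} and no earlier in-place merging or shuffling theorem. The two proofs are independent. The proof for merging consists of Sections~\ref{bits} and~\ref{mergesec}.

\section{Preliminaries}

\subsection{Notation}
Juxtaposition $UV$ denotes adjacent ranges of an array, and $|U|$ is the length of $U$. Logarithms are to base~2. A bound $O(f(n))$ holds \emph{with high probability} (\whp) if, for $c\ge1$, the bound $O(cf(n))$ fails with probability at most $n^{-c}$.

\subsection{Work-Span Model}
We use the binary fork-join model, as in~\cite{GOS,HM}. \emph{Work} counts all instructions, and \emph{span} counts those on a longest chain of dependencies. An element occupies $O(1)$ words. Comparing elements, moving an element, and drawing a uniform index each take constant time. A parallel loop or parallel sum over $k$ indices adds $O(k)$ work and $O(\log k)$ span to the cost of its body. A \emph{rotation} turns $UV$ into $VU$ by reversing $U$, then $V$, then the whole range. It takes linear work and logarithmic span.

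The shuffle also uses the constant-time atomic update $x\gets\max(x,y)$, as do the shuffles in~\cite{GOS,HM}. The merge has no concurrent writes.

\subsection{The Strong PIP Model}
The \emph{sequential stack space} of an algorithm is the stack space it uses when run by one thread. A strong PIP algorithm has polylogarithmic span, uses $O(\log n)$ words of sequential stack space, and allocates nothing on the heap. Following the accounting in~\cite{HM}, we charge $O(1)$ words for a parallel loop or sum, which one thread runs as an ordinary loop. If the frames of the forking tree are charged as well, both theorems hold with $O(\log n)$ words.

\section{Encoding}

We borrow memory from the input in two ways. The first uses only comparisons and swaps, and serves for merging. The second overwrites bits, and serves for shuffling.

\subsection{Inversion Encoding}\label{bits}

Let $U$ and $V$ be disjoint ranges such that every element of $U$ is strictly smaller than every element of $V$. Pair the $i$th cell of $U$ with the $i$th cell of $V$. A pair represents $0$ if its smaller element is in $U$, and $1$ otherwise. This gives $\min(|U|,|V|)$ \emph{scratch bits}, each read by one comparison and flipped by one swap. Different bits use different cells, and clearing all the bits restores $U$ and $V$. The device is standard; see~\cite{Munro,FG} and, for parallel algorithms,~\cite{KW}.

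\begin{lem}\label{scratch}
With $O(N)$ work, $O(\log N)$ span and $O(1)$ stack words, a merge of total size $N$ reduces to four merges that are run one after another. Their sizes sum to at most $N$, and a merge of size $s$ has at least $s-1$ scratch bits outside its own range.
\end{lem}

\begin{proof}
An instance $AB$ can be \emph{cut} at any rank $r$, as in~\cite{DD}. A binary search finds prefixes $A'$ and $B'$ that together hold $r$ smallest elements. A rotation then turns $A'A''B'B''$ into two independent instances $A'B'$ and $A''B''$.

Find the element $x$ of rank $\lceil N/2\rceil$ by binary search. Cut the input into instances $L$, $E$ and $G$ that hold the elements less than, equal to, and greater than $x$. Then $E$ is already sorted, and $|L|,|G|\le N/2$.

Cut $L$ into two halves whose sizes differ by at most one. Merge each half in turn, taking the other half as $U$ and $EG$ as $V$, and clear the bits after each merge. Since $|EG|\ge|L|$, a half of size $s$ gets $|U|\ge s-1$ bits. Treat $G$ in the same way, with $LE$ as $U$ and the idle half of $G$ as $V$.
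\end{proof}

\subsection{Restorable Buffers}

Let $w=\lceil\log n\rceil$, and suppose that the lowest $w$ bits of every element can be read and overwritten. The next lemma is a variant of the restorable buffers of~\cite{HM} that needs neither an order nor distinct elements. Compressing one part of an array to make room for work on another is an idea of Franceschini, Muthukrishnan and P\u{a}tra\c{s}cu~\cite{FMP}.

\begin{lem}\label{buffer}
A range of $r\le n$ elements can lend a buffer of $\lfloor r/(3w+1)\rfloor$ words of $w$ bits. Borrowing and returning it take $O(r)$ work, $O(\log n)$ span and $O(1)$ stack words. The net effect on the range is a random permutation (not necessarily uniform) that is independent of everything that happens before the buffer is returned.
\end{lem}

\begin{proof}
For each word, set aside one element to host it and $w$ triples of other elements. In any triple, two elements agree in their lowest bit. Reorder the triple so that these two come first. The lowest bit of the second is now redundant. Save the host's lowest $w$ bits in the $w$ redundant bits, which frees the word.

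To return the word, restore the host, and in each triple copy the lowest bit of the first element to the second. Then permute each triple uniformly at random. Whatever the earlier reordering was, the net permutations of the triples are uniform and independent. All words are handled in parallel, in $O(w)$ steps each.
\end{proof}

\section{Merging}\label{mergesec}

\subsection{Introduction}

In this section the elements come from a totally ordered universe and need not be distinct. They are only compared and moved.

\begin{thm}\label{merge}
Two adjacent sorted arrays of sizes $n\ge m$ can be merged with $O(n)$ work and $O(\log^2 n)$ span, both \whp, using $O(\log n)$ words of sequential stack space and no heap.
\end{thm}

Put $N=n+m$, $\ell=\lceil\log N\rceil$ and $b=4\ell$, where we may assume $N\ge2$. By Lemma~\ref{scratch}, it suffices to merge sorted arrays $A$ and $B$ of total size $s\le N$ with the help of $s-1$ scratch bits. Until Section~\ref{divis}, assume that $b$ divides $|A|$ and $|B|$, and divide $AB$ into $k\ge1$ blocks of size $b$. We write $X_i$ for the block currently in position $i$. There are two phases.
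\begin{enumerate}
\item \textbf{The transformation phase} orders the blocks by their first elements. Ties are broken by initial position, so the blocks of each array keep their relative order.
\item \textbf{The sort phase} finishes the job by merging a fixed sequence of pairs of blocks.
\end{enumerate}

\subsection{Transformation Phase}

For each position $i$ we keep three $\ell$-bit fields in the scratch bits:
\[
\begin{array}{ll}
t_i & \text{the \emph{target} of $X_i$, that is, its position in the desired order;}\\
c_i & \text{$\ell$ coin flips, which stay at position $i$;}\\
d_i & \text{a copy of $c_{t_i}$, which travels with the block.}
\end{array}
\]
They fit, since $3\ell k=3s/4\le s-1$. A block's target is its index within its own array plus the number of blocks of the other array that should precede it. One binary search finds this number.

As in~\cite{HM}, we break symmetry by random mating~\cite{MR}: a block goes to its target when its own position flips $1$ and the target flips $0$. Reading $t_i$ takes $\Theta(\ell)$ steps, but the copy $d_i$ lets a block test this condition in constant time.

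\begin{algorithm}[ht]
\caption{OrderBlocks}
\lParFor{$i\gets1$ to $k$}{compute $t_i$}
\While{some $t_i\ne i$}{
  \lParFor{$i\gets1$ to $k$}{draw $c_i$ uniformly from $\{0,1\}^\ell$}
  \lParFor{$i\gets1$ to $k$}{$d_i\gets c_{t_i}$}
  \For{$r\gets1$ to $\ell$}{
    \ParFor{$i\gets1$ to $k$}{
      \If{$c_i[r]=1$}{
        \If{$d_i[r]=0$}{
          $j\gets t_i$\;
          swap $(X_i,t_i,d_i)$ with $(X_j,t_j,d_j)$\;
        }
      }
    }
  }
}
\end{algorithm}

\begin{lem}\label{order}
OrderBlocks moves every block to its target with $O(N)$ work and $O(\log^2N)$ span \whp, using $O(1)$ stack words.
\end{lem}

\begin{proof}
Call an iteration of the while loop a \emph{pass}, and an iteration of the loop over $r$ a \emph{round}. Swaps preserve two facts: $t$ is a permutation, and $d_i=c_{t_i}$ for all $i$. So if $i$ starts a swap with $j$ in round $r$, then no other position targets $j$, and $c_j[r]=0$. Iteration $j$ therefore reads only $c_j[r]$. Also, no position starts a swap with $i$, because $c_i[r]=1$. Hence a round has no races.

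A block that is at its target $i$ never moves again, since $d_i=c_i$ and no other block targets $i$. Every swap brings a block to its target. So there are at most $k$ swaps in all, and they cost $O(k\ell)=O(N)$ work. Apart from swaps, a round costs $O(1)$ per position, so a pass costs $O(k\ell)=O(N)$. Computing the targets and testing the loop condition also cost $O(\ell)$ per position. Every parallel loop has span $O(\ell)$, so a pass has span $O(\ell^2)$.

It remains to count passes. The arrangement of the blocks before a round depends only on the coins of earlier rounds. Given these coins, a block in position $i$ with target $j\ne i$ is sent there with probability $\Pr[c_i[r]=1,\ c_j[r]=0]=1/4$. So some block is still misplaced after $p$ passes with probability at most
\[
k\,(3/4)^{p\ell}\le N^{1-2p/5}.
\]
For $c\ge1$ and $p=\lceil5c\rceil$ this is at most $N^{-c}$.
\end{proof}

\subsection{Sort Phase}

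For sorted blocks $X$ and $Y$, the operation $\mathrm{MergeSplit}(X,Y)$ merges them sequentially on the stack. It writes the $|X|$ smallest elements back to $X$ and the rest to $Y$, in order. This is the usual block version of a comparator~\cite{BS}. We apply it in the pattern of the Brent--Kung prefix circuit~\cite{BK}. The result is a \emph{correction network}; such networks were introduced for single keys by Schimmler and Starke~\cite{SS}.

\begin{algorithm}[ht]
\caption{Repair$(X_1,\dots,X_k)$}
\lIf{$k\le1$}{\Return}
\lParFor{odd $i<k$}{MergeSplit$(X_i,X_{i+1})$}
Repair$(X_2,X_4,\dots,X_{2\lfloor k/2\rfloor})$\;
\lParFor{even $i<k$}{MergeSplit$(X_i,X_{i+1})$}
\end{algorithm}

We argue by the 0--1 principle~\cite{Knuth}. An \emph{image} of a sequence is obtained by choosing a threshold, and replacing the elements above it by $1$ and the others by $0$. Taking an image commutes with MergeSplit, and a sequence is sorted if all its images are.

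\begin{defn}
Let $X_1,\dots,X_k$ be sorted blocks of zeros and ones, and let $q$ be the index of the first block that contains a $1$. The sequence is \emph{good} if the concatenation $X_{q+1}\cdots X_k$ is sorted, or if there is no $1$ at all.
\end{defn}

\begin{lem}\label{good}
After the transformation phase, every image is good.
\end{lem}

\begin{proof}
Suppose that $X_q$ came from $A$; the other case is symmetric. The next block from $A$, if there is one, starts with a $1$. The blocks are ordered by first element, so that block and all later blocks are all ones. Thus $X_q$ is followed by some consecutive blocks of $B$, and then only by ones.
\end{proof}

\begin{lem}\label{repair}
Let $X_1,\dots,X_k$ be sorted blocks with $1\le|X_1|\le\dots\le|X_k|$. If every image of the sequence is good, then Repair sorts it.
\end{lem}

\begin{proof}
It suffices to show that Repair sorts a good 0--1 sequence that contains a $1$. Let $q$ always denote the current first block with a $1$. We need one observation.
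\begin{quote}
$(*)$ For $i<j$, $\mathrm{MergeSplit}(X_i,X_j)$ keeps the sequence good. If $i\ne q$, it changes nothing. If $i=q$, then either $q$ moves to $j$, or $q$ stays and $X_j$ ends up all ones.
\end{quote}
Indeed, if $i\ne q$ then $X_iX_j$ is already sorted. Let $i=q$. If $X_q$ loses all its ones, then $X_j$ had a $0$, so the blocks between them are all zeros. Thus $q$ moves to $j$, and the blocks after $j$ are still sorted. If $X_q$ keeps a $1$, then $X_j$ ends up all ones. Since $|X_q|\le|X_j|$, the block $X_j$ already had a $1$, so all later blocks are all ones. The sequence is again good, which proves $(*)$.

Now use induction on $k$, the case $k=1$ being trivial. Suppose that $q$ is odd after line~2. Then $q$ did not move, so by $(*)$ either $q=k$ or $X_{q+1}$ is all ones. The sequence is then sorted, and it stays sorted.

Suppose instead that $q$ is even after line~2. The even blocks form a good sequence, so line~3 sorts them. By $(*)$, the whole sequence stays good and $q$ stays even. Now $X_{q+2}$, if it exists, is all ones, and hence so is every later block. Only $X_q$ and $X_{q+1}$ can still be out of order, and line~4 merges them.
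\end{proof}

For blocks of size at most $b$, Repair makes fewer than $2k$ calls to MergeSplit, in $O(\log k)$ parallel loops. A recursive call is specified by a stride, which takes $O(1)$ words. Hence Repair uses $O(kb)$ work, $O((b+\log k)\log k)$ span and $O(b+\log k)$ stack words. These bounds are $O(N)$, $O(\log^2N)$ and $O(\log N)$.

\subsection{Removing the Divisibility Assumption}\label{divis}

Write $A=A_0A_1$ and $B=B_0B_1$, where $|A_0|=|A|\bmod b$ and $|B_0|=|B|\bmod b$. At most two rotations produce $PQA_1B_1$, where $P$ and $Q$ are $A_0$ and $B_0$ in order of size. The two phases turn $A_1B_1$ into a sorted, possibly empty, sequence $S$ of full blocks.

A sorted block followed by a sorted sequence has only good images. So by Lemma~\ref{repair}, one call to Repair sorts $QS$, and a second call then sorts $PQS$. We skip a call if its first block is empty.

Each of the four merges of Lemma~\ref{scratch} thus takes at most two rotations, one call to OrderBlocks and three calls to Repair. Since $n\le N\le2n$, Theorem~\ref{merge} follows. \qed

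\section{Random Permutation}

\subsection{Introduction}

\paragraph{Main result.} Here the elements need not be ordered or distinct. For the analysis, we tell them apart by their initial positions.

\begin{thm}\label{shuffle}
Suppose that $\lceil\log n\rceil$ bits of each element may be overwritten temporarily, and that an atomic maximum takes constant time. Then an array of $n$ elements can be permuted uniformly at random with $O(n)$ expected work and $O(\log^4n)$ span \whp, using $O(1)$ words of sequential stack space and no heap.
\end{thm}

\paragraph{History.} The Knuth shuffle~\cite{Durstenfeld} permutes $m$ elements uniformly. For $i=m,\dots,1$ it performs \emph{swap $i$}, which exchanges cells $i$ and $H_i$, where the $H_i\in\{1,\dots,i\}$ are uniform and independent. Shun et al.~\cite{Shun} parallelized it by reservations. Gu et al.~\cite{GOS} saved space by running it in chunks, and Hutton and Melrod~\cite{HM} stored the data for a chunk inside the input.

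\paragraph{Overview.} We run the chunked shuffle only on ranges that are disjoint from the buffer. To combine these partial shuffles we use the method of Rao~\cite{Rao} and Sandelius~\cite{Sandelius}: put a uniformly random subset first, then shuffle the subset and its complement. The pattern of shuffling parts, redistributing, and shuffling again also appears in~\cite{Gustedt}.

\subsection{The Algorithm}

We start with a version of the chunked shuffle of~\cite{Shun,GOS}. We reserve residues in place of cells, which avoids a hash table and allows a direct analysis.

\begin{lem}\label{chunk}
Given a buffer of $\Omega(n/\log n)$ words, a disjoint range of fewer than $n$ elements can be shuffled uniformly with $O(n)$ expected work, $O(\log^4n)$ span \whp, and $O(1)$ stack words.
\end{lem}

\begin{proof}
Choose $s=\Theta(n/\log n)$ so that the few arrays of length $s$ used below fit in the buffer. When swaps $m,\dots,1$ remain, let the next chunk consist of the first $q=\min(s,\lceil m/2\rceil)$ of them, and draw their values $H_i$. There are $O(\log n)$ chunks, and every swap $j$ in the current chunk has $j\ge q$.

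For swaps $i<j$ in the chunk, say that $j$ \emph{blocks} $i$ if $H_j\equiv i$ or $H_j\equiv H_i\pmod q$. In each round, perform all pending swaps that no pending swap blocks. If swaps $i<j$ share a cell, then $H_j\in\{i,H_i\}$, so $j$ is performed in an earlier round than $i$. The outcome is therefore that of the sequential Knuth shuffle.

To implement a round, use a table $T$ of $q$ zeros. Every pending $j$ sets $T[H_j\bmod q]$ to the maximum of that entry and $j$. Then a pending $i$ is unblocked exactly when $T[i\bmod q]\le i$ and $T[H_i\bmod q]\le i$. After the swaps, clear the entries that were used, and compact the list of pending swaps by prefix sums, computed level by level. A round takes $O(1)$ work per pending swap, $O(\log^2n)$ span and $O(1)$ stack words.

If swap $i_0$ is pending after $r$ rounds, there is a chain $i_0<i_1<\dots<i_r$ in which each swap blocks the one before it. Each $H_j$ lies in a given residue class with probability at most $\lceil j/q\rceil/j\le2/q$. Exposing $H_{i_0},H_{i_1},\dots$ in order shows that a given chain occurs with probability at most $(4/q)^r$. So $i_0$ survives $r$ rounds with probability at most
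\[
\binom qr(4/q)^r\le 4^r/r!.
\]
Summing over $r$ shows that each swap is pending for $O(1)$ rounds in expectation. A union bound shows that every chunk finishes in $O(\log n)$ rounds \whp. The work and span bounds follow.
\end{proof}

For a division of the whole array as $LR$, define $\mathrm{ShuffleBoth}(L,R)$ as follows. Borrow a buffer from $R$ by Lemma~\ref{buffer}, shuffle $L$ by Lemma~\ref{chunk}, and return the buffer. Then do the same with the roles exchanged. As an exception, if $\min(|L|,|R|)<n/4$ or $n$ is below a suitable constant, run the sequential Knuth shuffle on each part.

\begin{algorithm}[ht]
\caption{Shuffle}
write the array as $LR$ with $|L|=\lfloor n/2\rfloor$, and call ShuffleBoth$(L,R)$\;
by parallel sums, count the heads $x$ in $|L|$ fair coin flips and the heads $y$ in $|R|$ more\;
rotate the first $y$ elements of $R$ to just after the first $x$ elements of $L$\;
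write the array as $L'R'$ with $|L'|=x+y$, and call ShuffleBoth$(L',R')$\;
\end{algorithm}

Lines 2 and 3 take $O(n)$ work and $O(\log n)$ span. A part of size at least $n/4$ lends $\Omega(n/\log n)$ words, so Lemma~\ref{chunk} applies outside the exceptional case. That case costs $O(n)$ work. For large $n$ it arises only in line~4, and by Hoeffding's inequality only with probability $\Pr[\,|x+y-n/2|>n/4\,]\le2e^{-n/8}$. Every step uses $O(1)$ stack words. This gives the cost bounds of Theorem~\ref{shuffle}.

\subsection{Correctness}

A call to ShuffleBoth applies to each part one uniform permutation, and possibly one further permutation from Lemma~\ref{buffer}. All of these are independent of each other and of the past. A uniform permutation stays uniform when it is composed, on either side, with an independent one. So the call leaves its two parts in independent uniform orders.

After line~2, the first $x$ elements of $L$ form any given $j$-element subset of $L$ with probability
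\[
\Pr[x=j]\Big/\binom{|L|}{j}=2^{-|L|}.
\]
The same holds independently for $R$. Hence $L'$ is equally likely to hold each of the $2^n$ subsets of the input.

Fix an order of the $n$ elements. It is the output exactly when, for some $j$, the part $L'$ holds its first $j$ elements and line~4 arranges both parts accordingly. This has probability
\[
\sum_{j=0}^n\frac{2^{-n}}{j!\,(n-j)!}
=\frac{2^{-n}}{n!}\sum_{j=0}^n\binom nj=\frac1{n!},
\]
which completes the proof of Theorem~\ref{shuffle}. \qed

\section{Conclusion}

Both theorems of Hutton and Melrod become easier once the elements that store data are kept apart from those being rearranged. Merging then needs one random-mating loop and one fixed network, and shuffling needs four partial shuffles and one rotation. Our merge is randomized and is not stable. We have not revisited the derandomization sketched in the remarks of~\cite{HM}, and it would be interesting to find a deterministic replacement for Lemma~\ref{order} with an equally short proof.

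\begin{thebibliography}{99}
\small

\bibitem{BS} G. Baudet and D. Stevenson. Optimal sorting algorithms for parallel computers. \emph{IEEE Trans. Computers} 27, 1978.

\bibitem{BK} R. P. Brent and H. T. Kung. A regular layout for parallel adders. \emph{IEEE Trans. Computers} 31, 1982.

\bibitem{DD} K. Dudzi\'nski and A. Dydek. On a stable minimum storage merging algorithm. \emph{Inform. Process. Lett.} 12, 1981.

\bibitem{Durstenfeld} R. Durstenfeld. Algorithm 235: Random permutation. \emph{Comm. ACM} 7, 1964.

\bibitem{FG} G. Franceschini and V. Geffert. An in-place sorting with $O(n\log n)$ comparisons and $O(n)$ moves. \emph{J. ACM} 52, 2005.

\bibitem{FMP} G. Franceschini, S. Muthukrishnan and M. P\u{a}tra\c{s}cu. Radix sorting with no extra space. \emph{ESA}, 2007. arXiv:0706.4107.

\bibitem{GS} M. T. Goodrich and V. Sridhar. Raiders of the lost log: Synchronous parallel in-place models and algorithms. arXiv:2606.15969, 2026.

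\bibitem{GOS} Y. Gu, O. Obeya and J. Shun. Parallel in-place algorithms: Theory and practice. \emph{APOCS}, 2021. arXiv:2103.01216.

\bibitem{GL} X. Guan and M. A. Langston. Time-space optimal parallel merging and sorting. \emph{IEEE Trans. Computers} 40, 1991.

\bibitem{Gustedt} J. Gustedt. Randomized permutations in a coarse grained parallel environment. \emph{SPAA}, 2003.

\bibitem{HM} C. Hutton and A. Melrod. Encoding schemes for parallel in-place algorithms. arXiv:2503.06999, 2025.

\bibitem{KLP} J. Katajainen, C. Levcopoulos and O. Petersson. Space-efficient parallel merging. \emph{RAIRO Theor. Inform. Appl.} 27, 1993.

\bibitem{Knuth} D. E. Knuth. \emph{The Art of Computer Programming, Vol.~3: Sorting and Searching}, Section 5.3.4. Addison-Wesley, 1973.

\bibitem{Kronrod} M. A. Kronrod. Optimal ordering algorithm without operational field. \emph{Soviet Math. Doklady} 10, 1969.

\bibitem{KW} W. Kuszmaul and A. Westover. In-place parallel-partition algorithms using exclusive-read-and-write memory. arXiv:2004.12532, 2020.

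\bibitem{MR} G. L. Miller and J. H. Reif. Parallel tree contraction and its application. \emph{FOCS}, 1985.

\bibitem{Munro} J. I. Munro. An implicit data structure supporting insertion, deletion, and search in $O(\log^2 n)$ time. \emph{J. Comput. System Sci.} 33, 1986.

\bibitem{Rao} C. R. Rao. Generation of random permutations of given number of elements using random sampling numbers. \emph{Sankhy\=a A} 23, 1961.

\bibitem{Sandelius} M. Sandelius. A simple randomization procedure. \emph{J. Roy. Statist. Soc. B} 24, 1962.

\bibitem{SS} M. Schimmler and C. Starke. A correction network for $N$-sorters. \emph{SIAM J. Comput.} 18, 1989.

\bibitem{Shun} J. Shun, Y. Gu, G. E. Blelloch, J. T. Fineman and P. B. Gibbons. Sequential random permutation, list contraction and tree contraction are highly parallel. \emph{SODA}, 2015.

\end{thebibliography}

\end{document}
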